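# Optimal Symmetry of Bregman Distances and Overrelaxed Proximal-Type Algorithms

Claude

*Autonomous unpublished manuscript*

We determine how close to a metric a Bregman distance can be brought by changing the norm and the gauge, in terms of the power types of smoothness and convexity. Suppose that a Banach space has an equivalent $p$-uniformly smooth norm and an equivalent $q$-uniformly convex norm. We prove that a single equivalent norm has both properties, with no loss in either exponent. On the unit ball, its Bregman distance satisfies $D(x,y)\le CD(y,x)^\alpha$ and a corresponding triangle inequality, where $\alpha=1-1/p+1/q$. For $1<p<2<q<\infty$, we construct such a space in which no equivalent smooth norm and no gauge improve this exponent. For the same range, $1/p-1/q$ is the critical decay exponent for boundedness of overrelaxed proximal-type iterations in this class of spaces.

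## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. By a *gauge* we mean an increasing homeomorphism $\varphi$ of $[0,\infty)$, and $\Phi$ is its primitive vanishing at $0$. When the norm is smooth, the Gâteaux derivative of $\Phi(\|\cdot\|)$ is the *duality mapping* $J_\varphi$. A Gâteaux differentiable convex function $F$ has the *Bregman distance*

$$D_F(x,y)=F(x)-F(y)-\langle x-y,\nabla F(y)\rangle. \tag{1}$$

We write $D_\varphi$ when $F=\Phi(\|\cdot\|)$, and simply $D$ and $J$ when $\varphi(t)=t$.

Kuo and Sahu [1] develop projections, resolvents, and proximal algorithms for an arbitrary gauge. Their proofs rest on the metric-like behavior of $D_\varphi$ in uniformly convex spaces [1, Propositions 9 and 10]. The zeros of a monotone operator depend neither on the gauge nor on the choice of an equivalent norm. One may therefore ask how nearly symmetric, and how nearly subadditive, the best choice makes $D_\varphi$.

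The inequality $D_F(x,y)\le CD_F(y,x)$ governs step sizes in the work of Bauschke, Bolte, and Teboulle [2], and it is studied in [3, 4]. Ganichev and Kalton [5] established a closely related condition, their property $(\Gamma)$, for the reflexive Schatten ideals and a large class of Banach lattices.

For a general superreflexive space, Pisier [6] provides a $p$-uniformly smooth norm and a $q$-uniformly convex norm for some $1<p\le2\le q<\infty$. Asplund averaging [7] combines uniform smoothness with uniform convexity. To our knowledge, it has remained open whether both exponents can be kept; see [8, Chapter 10] for this circle of questions.

Put

$$\alpha=1-\frac1p+\frac1q,\qquad\text{and, when }p<q,\qquad \frac1r=\frac1p-\frac1q. \tag{2}$$

We prove the following.

- Both exponents can always be kept. The resulting Bregman distance is symmetric and subadditive on the unit ball up to the power $\alpha$ (Theorem 5).
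- For $1<p<2<q<\infty$, there is a space with these exponents in which $s^\alpha$ cannot be replaced by any function that is $o(s^\alpha)$. This holds for every equivalent smooth norm and every gauge. More generally, it holds near any point of total convexity of any continuous Gâteaux differentiable convex function (Theorem 12).
- For a norm with both properties, $p<q$, and $\varphi(t)=t$, consistent proximal-type iterations with relaxation parameters $1+\varepsilon_k$ remain bounded if $\sum\varepsilon_k^r<\infty$. The exponent $r$ is optimal when $p<2<q$ (Theorems 13 and 14).

Several ingredients have known sources. The renorming theorem uses a forward and backward martingale decomposition, an idea of Lyons and Zheng [10] applied in Banach spaces in [11]. It also uses jump counting as in [12]. The example draws on the uniformly bounded representations of Pytlik and Szwarc [13], Gaussian averaging of their parameter as in [14], iterated $\ell^p(\ell^q)$ lattices (cf. [15]), and weighted sums of norms in the manner of [16]. A superreflexive space with a different pathology was recently constructed in [17].

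Section 2 collects standard facts, and Section 3 proves the renorming theorem. Section 4 constructs spaces on which overrelaxed averaging is unstable. Section 5 derives the lower bound for Bregman distances, and Section 6 treats the algorithms.

## 2. Preliminaries

Let $1<p\le2\le q<\infty$, with conjugate exponents $p',q'$. A norm is *$p$-uniformly smooth* if its modulus of smoothness is at most $Ct^p$. It is *$q$-uniformly convex* if its modulus of convexity is at least $ct^q$. We call a norm with both properties a *$(p,q)$-norm*. Set

$$\Delta_hF(x)=\tfrac12\bigl(F(x+h)+F(x-h)\bigr)-F(x).$$

A *dyadic martingale of length $L$* has the form $f_k=f_0+d_1+\dots+d_k$ for $k\le L$. Here $f_0$ is constant and $d_i=\eta_ih_i(\eta_1,\dots,\eta_{i-1})$, with independent symmetric signs $\eta_i$.

The following facts can be found in [6, 9, 18–20]. The constants in each conclusion depend only on the exponents and on the constants in the hypothesis.

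**Proposition 1.**

(i) *A $p$-uniformly smooth norm satisfies $\Delta_h(\|\cdot\|^p)(x)\le C\|h\|^p$. A $q$-uniformly convex norm satisfies $\Delta_h(\|\cdot\|^q)(x)\ge c\|h\|^q$. Hence, for a $(p,q)$-norm, all dyadic martingales satisfy*

$$\mathbb E\|f_L\|^p\le C_0\Bigl(\|f_0\|^p+\sum_k\mathbb E\|d_k\|^p\Bigr),\qquad \sum_k\mathbb E\|d_k\|^q\le C_0\,\mathbb E\|f_L\|^q. \tag{3}$$

(ii) *The dual of a $(p,q)$-norm is a $(q',p')$-norm.*

(iii) *For a $(p,q)$-norm, $c\|x-y\|^q\le D(x,y)\le C\|x-y\|^p$ on $B_X$.*

(iv) *An $\ell^2$-sum of spaces having $(p,q)$-norms with common constants has a $(p,q)$-norm.*

(v) *A Banach lattice that is $p$-convex and $q$-concave with constants one has a $(p,q)$-norm.*

Let $\mathcal L$ be the class of normed spaces that embed isometrically into a lattice as in (v). It contains the Euclidean spaces. It is closed under $\ell^s$-sums and the formation of Bochner spaces $L^s$, for $p\le s\le q$.

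If $X$ is reflexive, smooth, and strictly convex, and $D^*$ is the Bregman distance of $\frac12\|\cdot\|_*^2$, then

$$D(x,z)=D(x,y)+D(y,z)+\langle x-y,Jy-Jz\rangle,\qquad D(x,y)=D^*(Jy,Jx). \tag{4}$$

## 3. Bregman Distance and Equivalent Norms

**Definition 2.** Let $K\ge1$. Functions $F_1,F_2:X\to[0,\infty)$ form a *$K$-pair* if $F_2(0)=0$, $F_2(x)\ge1$ whenever $\|x\|\ge1$, and

$$F_1(x)\le K,\qquad \Delta_hF_1(x)\ge\|h\|^q,\qquad \Delta_hF_2(x)\le K\|h\|^p$$

whenever $\|x\|\le5$ and $\|h\|\le1$.

We seek one function satisfying both bounds on $\Delta_h$. This is a system of linear inequalities, and the next lemma is its dual form.

**Lemma 3.** *Suppose that $X$ has a $K$-pair. Take finitely many $x_i,h_i$ with $x_i\pm h_i\in B_X$, and numbers $a_i,b_i\ge0$. Define the signed measure*

$$\sigma=\sum_i(a_i-b_i)\bigl(\tfrac12\delta_{x_i+h_i}+\tfrac12\delta_{x_i-h_i}-\delta_{x_i}\bigr).$$

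*Then*

$$\sum_ia_i\|h_i\|^q\le K^2\Bigl(\sum_ib_i\|h_i\|^p+\|\sigma\|_1\Bigr). \tag{5}$$

*Proof.* *Step 1. A stationary random path.* Form a weighted directed multigraph on the points $x_i$, $x_i\pm h_i$. Arcs of type 1 go from $x_i$ to $x_i\pm h_i$, each with weight $a_i/2$. Arcs of type 2 go from $x_i\pm h_i$ to $x_i$, each with weight $b_i/2$.

At a vertex $y$, inflow minus outflow equals $\sigma(y)$. If $\sigma\ne0$, add arcs of type 3 from $y$ to $y'$ with weight $\sigma^+(y)\sigma^-(y')/\|\sigma^+\|_1$. Their total weight is $\|\sigma\|_1/2$. Inflow and outflow now have a common value $\pi(y)$. Discard arcs of weight zero. By homogeneity, we may assume that the total weight is one.

Give a path with arcs $e_1,\dots,e_m$ and vertices $Z_0,\dots,Z_m$ the probability

$$\prod_{k=1}^m\operatorname{weight}(e_k)\Big/\prod_{k=1}^{m-1}\pi(Z_k).$$

Each $e_k$ is distributed according to the weights. Given the earlier arcs, $e_k$ is chosen among the arcs leaving $Z_{k-1}$, in proportion to weight. Given the later arcs, it is chosen in the same way among those entering $Z_k$.

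Write $Z_k-Z_0=S_k^1+S_k^2+S_k^3$, where $S^j$ collects the steps of type $j$. The increments of $S^1$ are conditionally symmetric given the past. Those of $S^2$ are conditionally symmetric given the future. Both have norm at most one.

*Step 2. The forward estimate.* Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $k>\tau_j$ with $\|S^1_k-S^1_{\tau_j}\|\ge4$. Let $n_1$ count the times $\tau_1,\tau_2,\dots$ that occur.

For $1\le k\le m$, let $\tau$ be the last $\tau_j\le k-1$. Conditional symmetry gives

$$\mathbb E\bigl[F_1(S^1_k-S^1_\tau)-F_1(S^1_{k-1}-S^1_\tau)\bigr]\ge\mathbb E\|S_k^1-S_{k-1}^1\|^q.$$

On each of the at most $n_1+1$ blocks, the bracketed terms telescope to at most $K$. Thus

$$m\sum_ia_i\|h_i\|^q\le K(1+\mathbb En_1). \tag{6}$$

*Step 3. The backward estimate.* Put $\tau'_0=m$, and let $\tau'_{j+1}$ be the largest $k<\tau'_j$ with $\|S^2_k-S^2_{\tau'_j}\|\ge1$. Let $n_2$ count the times $\tau'_1,\tau'_2,\dots$ that occur.

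Repeat Step 2 in reversed time with $F_2$. A completed block contributes at least one, and an incomplete block contributes at least zero. Hence

$$\mathbb En_2\le Km\sum_ib_i\|h_i\|^p. \tag{7}$$

*Step 4. Comparison.* Let $n_3$ count the steps of type 3, so that $\mathbb En_3=m\|\sigma\|_1/2$. Suppose that no such step occurs in $(\tau_j,\tau_{j+1}]$. Since the path stays in $B_X$,

$$\|S^2_{\tau_{j+1}}-S^2_{\tau_j}\|\ge4-2=2.$$

Then $[\tau_j,\tau_{j+1})$ contains some $\tau'_i$ with $i\ge1$. Otherwise both values of $S^2$ would be at distance less than one from the same $S^2_{\tau'_i}$.

Therefore $n_1\le n_2+n_3$. Combining this with (6) and (7), dividing by $m$, and letting $m\to\infty$ gives (5). $\square$

**Proposition 4.** *A space with a $K$-pair has an equivalent $(p,q)$-norm. All constants, including those of the equivalence, depend only on $K,p,q$.*

*Proof.* We first find $F:B_X\to[-K^2,K^2]$ such that

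$$\|h\|^q\le\Delta_hF(x)\le K^2\|h\|^p\qquad\text{whenever }x\pm h\in B_X. \tag{8}$$

By Tychonoff's theorem, it suffices to treat finitely many pairs $(x_i,h_i)$. The vectors

$$\bigl(\Delta_{h_i}F(x_i)-\|h_i\|^q,\ K^2\|h_i\|^p-\Delta_{h_i}F(x_i)\bigr)_i,\qquad |F|\le K^2,$$

form a compact convex set. If it missed the nonnegative orthant, separation would give $a_i,b_i\ge0$ with

$$K^2\|\sigma\|_1+K^2\sum_ib_i\|h_i\|^p-\sum_ia_i\|h_i\|^q<0.$$

This contradicts Lemma 3.

Replace $F$ by $\frac12(F(x)+F(-x))-F(0)$. Then (8) still holds, and $\|x\|^q\le F(x)\le K^2\|x\|^p$. Being bounded and midpoint convex, $F$ is convex on the open unit ball and $C$-Lipschitz on $\frac12B_X$. Put $\lambda=4^{-q}$. The set $\{F\le\lambda\}$ lies in $\frac14B_X$ and is the unit ball of an equivalent norm $|\cdot|$.

If $|x\pm h|\le1$, then (8) and the Lipschitz bound along the ray through $x$ give

$$\|h\|^q\le\lambda-F(x)\le C(1-|x|).$$

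So $|\cdot|$ is $q$-uniformly convex.

Now let $|x|=1$ and $j\in\partial F(x)$. Then $\langle x,j\rangle\ge\lambda$ and $\|j\|_*\le C$. For $k\in\ker j$ with $\|k\|\le1/4$, we have $F(x\pm k)\ge\lambda$. Consequently

$$\lambda(|x+k|-1)\le F(x+k)-\lambda\le2K^2\|k\|^p.$$

Write a small vector $h$ as $ax+k$, with $k\in\ker j$ and $|a|+\|k\|\le C\|h\|$. Then

$$|x\pm h|=(1\pm a)\Bigl|x\pm\frac{k}{1\pm a}\Bigr|\le1\pm a+C\|h\|^p.$$

Adding these two inequalities proves $p$-uniform smoothness. $\square$

**Theorem 5.** *Let $1<p\le2\le q<\infty$. If $X$ has an equivalent $p$-uniformly smooth norm and an equivalent $q$-uniformly convex norm, then it has an equivalent $(p,q)$-norm. On the unit ball of any $(p,q)$-norm,*

$$D(x,y)\le C\,D(y,x)^\alpha, \tag{9}$$

$$D(x,z)\le D(x,y)+D(y,z)+C\,D(x,y)^{1/q}D(y,z)^{1/p'}. \tag{10}$$

*Proof.* Take for $F_1$ a large multiple of the $q$th power of the uniformly convex norm, and for $F_2$ a large multiple of the $p$th power of the uniformly smooth norm. By Proposition 1(i), they form a $K$-pair for some $K$. Proposition 4 gives the first assertion.

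For a $(p,q)$-norm, Proposition 1(ii), (iii) and (4) give

$$\|x-y\|\le CD(x,y)^{1/q},\qquad \|Jx-Jy\|_*\le CD(x,y)^{1/p'}$$

on the unit ball. The same bounds hold with $D(y,x)$. Since $D(x,y)+D(y,x)=\langle x-y,Jx-Jy\rangle$ and $\alpha=1/q+1/p'$, we obtain (9). The first identity in (4) yields (10). $\square$

## 4. Overrelaxed Averaging Operators

In this section $1<p<2<q<\infty$, and the constants $c,C,C_0$ depend only on $p,q$. Fix an integer $N\ge2$, and put

$$n=\lceil N^{1/r}\rceil,\qquad \beta=N^{-\alpha}.$$

Then $2\le n\le2N^{1/r}$ and

$$\beta(2n)^{p-1}\le4N^{-p/q},\qquad \beta^pN^{p-1}=N^{-p/q},\qquad \beta N\le n. \tag{11}$$

We first construct a norm on a tree for which translations are uniformly bounded. We then transfer it to a finite graph of large girth.

Let $\mathbb F$ be the free group on $a_1,\dots,a_n$, and let $\mathcal E=\mathbb F\times\{1,\dots,n\}$ be the edge set of its Cayley tree. The edge $(g,i)$ runs from $g$ to $ga_i$ and has label $i$. The group acts by left translation.

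For $e,f\in\mathcal E$, let $d(e,f)$ be the distance between their midpoints. Let $b(e,f)$ count the consecutive pairs with equal labels in the geodesic chain of edges from $e$ to $f$. For complex $z$ with $\operatorname{Re}z\ge1$ and $|\arg z|\le\pi/3$, set

$$K_z(e,f)=\exp\bigl(-z\,d(e,f)/N-\beta\,b(e,f)\bigr).$$

This matrix is symmetric, translation invariant, and multiplicative along geodesics.

Fix an end $\omega$ of the tree. The *parent* of an edge is the next edge toward $\omega$. This determines children and descendants, and we count an edge among its own descendants. An *antichain* is a set in which no edge descends from another.

For $A\in\ell^p(\mathcal E;\mathbb C)$, define $\lambda_0(e)=0$ and

$$\lambda_{j+1}(e)=\Bigl(|A(e)|^q+\Bigl(\sum_{f\text{ child of }e}\lambda_j(f)^p\Bigr)^{q/p}\Bigr)^{1/q},\qquad \Lambda_\omega(A)^p=\frac1N\sum_e\lambda_N(e)^p.$$

The norm $\Lambda_\omega$ defines a space in $\mathcal L$.

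Given a second end $\omega'$, let $(e_k)_{k\in\mathbb Z}$ be the line running from $\omega$ to $\omega'$. Let $H_k$ consist of the $2n-2$ other edges at the vertex shared by $e_{k-1}$ and $e_k$. The set $H=\bigcup_kH_k$ is an antichain.

**Lemma 6.**

(a) *$\Lambda_\omega(A)\le\|A\|_p$, with equality if $A$ is supported on an antichain.*

(b) *$\Lambda_\omega^p$ is additive on functions whose supports are more than $2N$ apart.*

(c) *If $A$ is supported on the line, then*

$$\Lambda_\omega(A)^p=\Lambda_{\omega'}(A)^p\le N^{p/q-1}\sum_k\max_{k\le i<k+N}|A(e_i)|^p.$$

(d) *If $A$ vanishes on the line, then $\Lambda_\omega(A)=\Lambda_{\omega'}(A)$.*

*Proof.* The number $\lambda_N(e)$ depends only on the set $S(e)$ of descendants at distance less than $N$ from $e$. By induction, it is at most the $\ell^p$-norm of $A$ on $S(e)$, with equality for an antichain. Each edge lies in exactly $N$ sets $S(e)$, and these have diameter less than $2N$. This proves (a) and (b).

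In (c), for either end, $N\Lambda^p$ is the sum of the $p$th powers of the $\ell^q$-norms of $A$ over all intervals of $N$ consecutive edges of the line.

In (d), the numbers $\lambda_j(e)$ for $e$ off the line are the same for both ends. For either end,

$$\sum_k\lambda_N(e_k)^p=\sum_{f\in H}\sum_{j=1}^{N-1}\lambda_j(f)^p.\qquad\square$$

For a finitely supported $w:\mathcal E\to\mathbb R$, put

$$A_\omega w(e)=\sum_{f\text{ descendant of }e}K_z(e,f)w(f),\qquad \mu_\omega(e)=1-|K_z(e,\text{parent of }e)|,$$

and define

$$\|w\|_{z,\omega}^p=\|w\|_p^p+\sum_e\mu_\omega(e)|A_\omega w(e)|^p+N^{-p/q}\Lambda_\omega(A_\omega w)^p. \tag{12}$$

**Lemma 7.** *For all such $z,w$, all ends $\omega,\omega'$, and all $e\in\mathcal E$,*

$$\|\delta_e\|_{z,\omega}\le4,\qquad \|w\|_{z,\omega'}\le C\|w\|_{z,\omega},\qquad \Bigl|\sum_fK_z(e,f)w(f)\Bigr|\le C\|w\|_{z,\omega}.$$

*Proof.* The function $A_\omega\delta_e$ lives on the ray $f_0=e,f_1,\dots$ toward $\omega$. Its modulus at $f_j$ is $\prod_{i<j}(1-\mu_\omega(f_i))\le\exp(-j/N)$. So the second term of (12) is at most one, by telescoping, and the third is at most two, by Lemma 6(c). This gives the first inequality.

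For the others, assume that $\|w\|_{z,\omega}=1$ and $\omega'\ne\omega$. Put $A=A_\omega w$ and $A'=A_{\omega'}w$. These functions agree off the line. Write $A_k,A'_k,w_k$ for the values at $e_k$, and set

$$m_k=K_z(e_{k-1},e_k),\qquad \mu_k=1-|m_k|=\mu_\omega(e_k)=\mu_{\omega'}(e_{k-1}),$$

$$\sigma_k=\sum_{f\in H_k}K_z(e_{k-1},f)A(f),\qquad \sigma'_k=\sum_{f\in H_k}K_z(e_k,f)A(f),$$

$$h_k=\Bigl(\sum_{f\in H_k}|A(f)|^p\Bigr)^{1/p},\qquad u_k=\sum_fK_z(e_k,f)w(f).$$

Multiplicativity gives

$$A_{k-1}=w_{k-1}+m_kA_k+\sigma_k,\qquad A'_k=w_k+m_kA'_{k-1}+\sigma'_k,\qquad u_k=A_k+A'_k-w_k. \tag{13}$$

*Step 1. The terms entering the line.* Lemma 6(a) and the monotonicity of $\Lambda_\omega$ give

$$\sum_kh_k^p\le N^{p/q}. \tag{14}$$

All weights $\mu_\omega(f),\mu_{\omega'}(f)$ lie in $[\mu_*,\mu_*+\beta]$, where $\mu_*=1-\exp(-\operatorname{Re}z/N)\ge1/(2N)$.

The first identity in (13) shows that $\mu_*\sum|\sigma_k|^p\le C$. Hölder's inequality gives $|\sigma_k|^p\le(2n)^{p-1}h_k^p$, so (11) and (14) give $\beta\sum|\sigma_k|^p\le4$. Hence

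$$\sum_k\mu_k|\sigma_k|^p\le C. \tag{15}$$

At a vertex, each edge shares its label with exactly one other edge. Thus the coefficients in $\sigma_k$ and $\sigma'_k$ differ for at most two edges, and

$$|\sigma'_k-\sigma_k|\le2\beta h_k.$$

*Step 2. A recursion for $u_k$.* From (13),

$$A'_{k-1}=u_{k-1}-m_kA_k-\sigma_k, \tag{16}$$

$$u_k=m_ku_{k-1}+(1-m_k^2)A_k+(1-m_k)\sigma_k+\sigma'_k-\sigma_k.$$

If $|\arg\zeta|\le\pi/3$, integration along $[0,\zeta]$ gives $|1-\exp(-\zeta)|\le2(1-\exp(-\operatorname{Re}\zeta))$. So $|1-m_k|\le2\mu_k$, and

$$|u_k|\le(1-\mu_k)|u_{k-1}|+\mu_ky_k,\qquad y_k=4|A_k|+2|\sigma_k|+\frac{2\beta h_k}{\mu_k}.$$

By (11), $\beta^p\mu_k^{1-p}\le2N^{-p/q}$. Together with (14) and (15), this gives $\sum\mu_ky_k^p\le C$. By convexity,

$$|u_k|^p-|u_{k-1}|^p+\mu_k|u_{k-1}|^p\le\mu_ky_k^p. \tag{17}$$

Since $u_k\to0$ as $k\to-\infty$, summation yields

$$\sup_k|u_k|^p+\sum_k\mu_k|u_{k-1}|^p\le C. \tag{18}$$

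Every edge lies on a line issuing from $\omega$, so (18) proves the third inequality of the lemma.

*Step 3. The norm at the new end.* By (15), (16), and (18), $\sum\mu_k|A'_{k-1}|^p\le C$. Off the line, the weights change only on $H$. That change contributes at most $\beta\sum h_k^p\le4$. This bounds the second term of (12) for $\omega'$.

For the third term, regard $u$ as a function supported on the line. There $A'=u-A+w$, so Lemma 6 gives

$$\Lambda_{\omega'}(A')\le2\Lambda_\omega(A)+\|w\|_p+\Lambda_{\omega'}(u).$$

Finally, Lemma 6(c), (17), and (18) give

$$N^{-p/q}\Lambda_{\omega'}(u)^p\le\frac1N\sum_k\Bigl(|u_k|^p+\sum_{k<i<k+N}\mu_iy_i^p\Bigr)\le C.\qquad\square$$

Averaging over $z$ replaces exponential decay by Gaussian decay, which is faster than the growth of the tree.

**Proposition 8.** *There are a norm $\|\cdot\|_Y$ on the finitely supported real functions on $\mathcal E$ and an integer $\rho_0\ge N$ with the following properties.*

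(a) *$Y\in\mathcal L$, $\|w\|_2\le\|w\|_Y$, and $\|\delta_e\|_Y\le C$.*

(b) *Every translation has norm at most $C$ on $Y$.*

(c) *Let $\xi(e,f)=\exp(-d(e,f)^2/N^2-\beta b(e,f))$ if $d(e,f)\le\rho_0$, and $\xi(e,f)=0$ otherwise. Then $|\sum_f\xi(e,f)w(f)|\le C\|w\|_Y$.*

(d) *For each $m$ there is $\rho\ge2\rho_0$ with this property. If $w=\sum w_i$ has at most $m$ nonzero entries, and the supports of the $w_i$ are more than $\rho$ apart, then $\|w\|_Y$ and $(\sum\|w_i\|_Y^p)^{1/p}$ differ by a factor of at most two.*

*Proof.* Let $\Gamma$ consist of the rays $1+t\exp(\pm i\pi/3)$, $t\ge0$, oriented upward. Put $d\nu=(2i\sqrt\pi)^{-1}\exp(z^2/4)\,dz$ on $\Gamma$. Deforming the Gaussian Fourier integral from the imaginary axis to $\Gamma$ gives

$$\int_\Gamma\exp(-zs)\,d\nu(z)=\exp(-s^2)\qquad(s\in\mathbb R).$$

The total variation of $\nu$ is a finite absolute constant, at least one. Fix $\omega$ and set

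$$\|w\|_Y^p=\int_\Gamma\|w\|_{z,\omega}^p\,d|\nu|(z).$$

Property (a) follows from (12) and Lemma 7. Translating $w$ amounts to changing $\omega$, so the lemma also gives (b).

Integrating its last inequality gives (c) without the truncation. Choose $\rho_0$ so that the discarded part of each row has $\ell^2$-norm at most one. Then (c) follows from (a).

For (d), fix $z$ and replace each $A_\omega w_i$ by its restriction to the $\rho/3$-neighborhood of $\operatorname{supp}w_i$. This changes each of $\|w\|_{z,\omega}$ and $(\sum\|w_i\|_{z,\omega}^p)^{1/p}$ by at most

$$2\|w\|_1\sum_{j>\rho/3}\exp(-j/N).$$

For large $\rho$, depending only on $m$ and $N$, this is at most $\frac12\|w\|_p$. If also $\rho>6N$, the two modified quantities are equal by Lemma 6(b). The original quantities therefore differ by at most $\|w\|_p$, and each is at least $\|w\|_p$. Integrating their $p$th powers proves (d). $\square$

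Let $G$ be a finite quotient of $\mathbb F$, with edge set $E=G\times\{1,\dots,n\}$. For a vector-valued function $f$ on $E$, define

$$(Q_\varepsilon f)(g,i)=\frac{1+\varepsilon}{n}\sum_{j=1}^nf(ga_j^{-1},j)-\varepsilon f(ga_i^{-1},i). \tag{19}$$

Each value entering a vertex is moved to the mean of the entering values, overshoots by the fraction $\varepsilon$, and leaves along the edge with the same label.

**Proposition 9.** *There are a finite quotient $G$ and a $(p,q)$-norm on $X_N=\mathbb R^E$, with constants independent of $N$, such that $f_0(e)=\delta_e$ satisfies*

$$\|f_0(e)\|\le C,\qquad \|(Q_{\varepsilon_N}\cdots Q_{\varepsilon_1}f_0)(e)\|\ge c\exp\Bigl(\frac1{8N^\alpha}\sum_{k=1}^N\varepsilon_k\Bigr) \tag{20}$$

*for all $e\in E$ and $\varepsilon_1,\dots,\varepsilon_N\in[0,1]$.*

*Proof.* Choose an integer $M\ge1$ with $2^M\ge\sup_e\|\xi(e,\cdot)\|_2$. Let $L$ be an integer, to be fixed in Step 4 in terms of $M,p,q$ alone. Put $\kappa=2^L$ and $m=\kappa^M$, and take $\rho$ from Proposition 8(d).

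Since $\mathbb F$ is residually finite, we can choose $G$ so that the covering map $\mathcal E\to E$ is isometric on all balls of radius $2m\rho$. Here $E$ has the quotient metric. The matrix $\xi$ descends to $E\times E$, and we denote its rows by $\xi_e$.

*Step 1. Norms on small supports.* Let $U\subset E$ with $|U|\le m$. Its *clusters* are the connected components for the relation $d\le\rho$. Each cluster lifts isometrically to $\mathcal E$, uniquely up to a deck transformation. Fix such lifts.

For $w$ supported on $U$, let $\widetilde w_i$ be the lifts of its restrictions to the clusters, and put

$$\|w\|_U=\Bigl(\sum_i\|\widetilde w_i\|_Y^p\Bigr)^{1/p},\qquad [w]=\|w\|_{\operatorname{supp}w}.$$

The space $(\mathbb R^U,\|\cdot\|_U)$ belongs to $\mathcal L$. Each cluster of $\operatorname{supp}w$ lies in a cluster of $U$, so Proposition 8(b), (d) gives

$$c[w]\le\|w\|_U\le C[w]. \tag{21}$$

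The support of $\xi_e$ meets at most one cluster. Hence Proposition 8 also gives

$$\|w\|_2\le[w],\qquad [\delta_e]\le C,\qquad |\langle w,\xi_e\rangle|\le C[w]. \tag{22}$$

*Step 2. A norm on $\mathbb R^E$.* For $0\le j<M$, define

$$|v|_{(j)}^2=\inf\bigl\{\mathbb E\bigl([w]^2\bigr):\ \mathbb Ew=v,\ |\operatorname{supp}w|\le\kappa^j\bigr\},$$

where $w$ ranges over random vectors with finitely many values. This function is finite, even, convex, and homogeneous of degree two, and it dominates $\|v\|_2^2$. Thus $|\cdot|_{(j)}$ is a norm. Put $|v|_{(M)}=\|v\|_2$ and

$$\|v\|^2=\inf\Bigl\{\sum_{j=0}^M4^j|v_j|_{(j)}^2:\ v=\sum_{j=0}^Mv_j\Bigr\}.$$

By (22), the choice of $M$, and the Cauchy–Schwarz inequality,

$$\tfrac12\|v\|_2\le\|v\|\le2^M\|v\|_2,\qquad \|\delta_e\|\le C,\qquad |\langle v,\xi_e\rangle|\le C\|v\|. \tag{23}$$

*Step 3. Short martingales.*

*Claim.* For any $v^1,\dots,v^\kappa\in\mathbb R^E$, there are $Z\in\mathcal L$, a linear map $\Theta:Z\to\mathbb R^E$, and vectors $z^i\in Z$ such that

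$$\|\Theta\|\le C,\qquad \Theta z^i=v^i,\qquad \|z^i\|\le C\|v^i\|.$$

The constant is independent of $N$ and $L$.

To see this, choose on a common finite probability space representations $v^i=\sum_{j<M}\mathbb Ew^i_j+v^i_M$, with $|\operatorname{supp}w_j^i|\le\kappa^j$ and

$$\sum_{j<M}4^j\,\mathbb E\bigl([w^i_j]^2\bigr)+4^M\|v_M^i\|_2^2\le2\|v^i\|^2.$$

The random set $U_j=\bigcup_i\operatorname{supp}w^i_j$ has at most $\kappa^{j+1}\le m$ elements. Let $Z$ consist of all tuples $((w_j)_{j<M},v)$ in which $w_j$ is a random vector supported on $U_j$ and $v\in\mathbb R^E$. Give it the squared norm

$$\sum_{j<M}4^j\,\mathbb E\|w_j\|_{U_j}^2+4^M\|v\|_2^2.$$

Then $Z\in\mathcal L$, and by (21) the chosen representations give the vectors $z^i$.

Let $\Theta$ send a tuple to $\sum_j\mathbb Ew_j+v$. By (21) and (22),

$$|\mathbb Ew_j|_{(j+1)}^2\le C\,\mathbb E\|w_j\|_{U_j}^2\qquad(0\le j<M).$$

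Placing $\mathbb Ew_j$ at level $j+1$ and $v$ at level $M$ shows that $\|\Theta\|\le C$. The claim follows.

Consequently, (3) holds in $(\mathbb R^E,\|\cdot\|)$ for dyadic martingales of length at most $L$, with $C_0\ge1$ depending only on $p,q$. For the first inequality, lift $f_0$ and the $2^L-1$ vectors defining the increments. For the second, lift the $2^L$ terminal values. In both cases, apply (3) in $Z$ and then apply $\Theta$.

*Step 4. A $K$-pair.* Put $|v|=\frac12\|v\|_2$ and $B=2^{M+1}$, so that $|v|\le\|v\|\le B|v|$. As $p<2<q$, we can choose $\delta>0$, and then $L$, such that

$$B^2\delta^{q-2}\le1,\qquad B^2\delta^{2-p}\le1,\qquad \frac{2C_05^q}{L}\le\delta^q,\qquad \frac{C_05^p}{L}\le\delta^p.$$

Following Pisier's construction [6], but with bounded length, define for $0\le k\le L$

$$g_k(x)=\inf\Bigl(C_0\mathbb E\|f_k\|^q-\sum_{i\le k}\mathbb E\|d_i\|^q\Bigr),\qquad \gamma_k(x)=\sup\Bigl(\mathbb E\|f_k\|^p-C_0\sum_{i\le k}\mathbb E\|d_i\|^p\Bigr).$$

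Both extrema run over dyadic martingales of length $k$ starting at $x$. Step 3 gives

$$0\le g_k(x)\le C_0\|x\|^q,\qquad \|x\|^p\le\gamma_k(x)\le C_0\|x\|^p.$$

Joining martingales that start at $x+h$ and $x-h$ gives

$$\tfrac12\bigl(g_k(x+h)+g_k(x-h)\bigr)\ge g_{k+1}(x)+\|h\|^q, \tag{24}$$

$$\tfrac12\bigl(\gamma_k(x+h)+\gamma_k(x-h)\bigr)\le\gamma_{k+1}(x)+C_0\|h\|^p. \tag{25}$$

Inequality (24) passes to the convex envelopes $\widehat g_k$: apply it to two random vectors with means $x\pm h$ and use Jensen's inequality. Thus $g=L^{-1}\sum_{k<L}\widehat g_k$ is convex, and

$$\Delta_hg(x)\ge\|h\|^q-C_0\|x\|^q/L.$$

Set $F_1=2g+|\cdot|^2$, and let $\|x\|\le5$. Then $F_1(x)\le C$ and $\Delta_hF_1(x)\ge\|h\|^q$. The term $2g$ supplies the latter bound when $\|h\|\ge\delta$, and the term $|\cdot|^2$ supplies it when $\|h\|\le\delta$.

Similarly, (25) shows that $\gamma=L^{-1}\sum_{k<L}\gamma_k$ satisfies $\Delta_h\gamma(y)\le C_0(\|h\|^p+\|y\|^p/L)$. Set

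$$F_2(x)=4\inf_y\bigl(\gamma(y)+B^2|x-y|^2\bigr).$$

Clearly $F_2(0)=0$. If $\|x\|\ge1$, then one of $\|y\|,\|x-y\|$ is at least $1/2$, so $F_2(x)\ge1$.

If $\|x\|\le5$, only points with $\|y\|^p\le C_05^p$ matter in the infimum. Testing at $x\pm h$ with $y$, or with $y\pm h$, gives

$$\Delta_hF_2(x)\le4\min\bigl\{B^2\|h\|^2,\ C_0(\|h\|^p+\delta^p)\bigr\}\le8C_0\|h\|^p.$$

So $F_1,F_2$ form a $K$-pair, with $K$ depending only on $p,q$. Give $X_N$ the equivalent $(p,q)$-norm from Proposition 4. The last two estimates in (23) persist.

*Step 5. Growth.* By (19), $(Q_{\varepsilon_N}\cdots Q_{\varepsilon_1}f_0)(e)$ is a sum over the directed paths $e_0,\dots,e_N=e$ of multiples of $\delta_{e_0}$. Each such path lifts to a geodesic, so $\xi(e,e_0)=\exp(-1-\beta b)$, where $b$ counts its repeated consecutive labels.

At step $k$, there are $n-1$ changes of label, each with coefficient $(1+\varepsilon_k)/n$. There is one repetition, with coefficient $(1+\varepsilon_k)/n-\varepsilon_k$. Writing $\vartheta=1-\exp(-\beta)\in[\beta/2,\beta]$, we obtain

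$$\bigl\langle(Q_{\varepsilon_N}\cdots Q_{\varepsilon_1}f_0)(e),\xi_e\bigr\rangle=\exp(-1)\prod_{k=1}^N\Bigl(1+\vartheta\Bigl(\varepsilon_k-\frac{1+\varepsilon_k}{n}\Bigr)\Bigr).$$

The $k$th factor is at least

$$(1-\vartheta/n)(1+\vartheta\varepsilon_k/2)\ge\exp(-2\beta/n+\beta\varepsilon_k/8).$$

Since $\beta N\le n$ and $\|\xi_e\|_*\le C$, inequality (20) follows. $\square$

## 5. Lower Bounds for Bregman Distances

For $1<p<2<q<\infty$, let $X_{p,q}$ be the $\ell^2$-sum of the spaces $X_N$, $N\ge2$. It is separable and has a $(p,q)$-norm, by Proposition 1(iv).

**Definition 10.** A function $F$ on an open ball $U$ with center $x_0$ is *admissible* if it is continuous, convex, Gâteaux differentiable, and totally convex at $x_0$. The last condition means that

$$\inf\{D_F(x,x_0):\|x-x_0\|=t\}>0$$

for all small $t>0$. For $0<\varepsilon\le1$, put

$$R_F(\varepsilon)=\sup\{D_F(x-\varepsilon h,x)-D_F(x+h,x):\ x\pm h\in U\}.$$

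For any gauge and any equivalent smooth norm $|\cdot|$, the function $\Phi(|\cdot|)$ is admissible on every ball centered at $0$.

Call $F$ *normalized* if $U=\{\|x\|<3\}$, $F$ is Lipschitz on $U$, $F(0)=0$, and $\nabla F(0)=0$. We can always arrange this by shrinking $U$, translating and dilating the variable, and subtracting an affine function. In this section constants may depend on $F$.

**Lemma 11.** *Let $F$ be admissible and normalized on a Banach space $X$. There are a sublinear function $P$, with $\|x\|\le P(x)\le C\|x\|$, and a constant $C_1$ such that, for all sufficiently small $\varepsilon>0$,*

$$\sum_iP\bigl((1+\varepsilon)\bar x-\varepsilon x_i\bigr)^2\le\bigl(1+R_F(C_1\varepsilon)\bigr)\sum_iP(x_i)^2 \tag{26}$$

*for every finite family $(x_i)$ in $X$ with mean $\bar x$.*

*Proof.* Choose $0<\lambda<\inf_{\|x\|=1}F(x)$, and let $P$ be the Minkowski functional of $\{F\le\lambda\}$. Fix $x$ with $P(x)=1$. Then $\langle x,\nabla F(x)\rangle\ge\lambda$, and $j=\nabla F(x)/\langle x,\nabla F(x)\rangle$ satisfies $j(x)=1$ and $j\le P$. All constants below are independent of $x$.

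For $k\in\ker j$ with $\|k\|\le1$, convexity and the Lipschitz bound along the ray through $x+k$ give

$$\lambda(P(x+k)-1)\le F(x+k)-\lambda=D_F(x+k,x)\le C(P(x+k)-1). \tag{27}$$

Put $g(h)=P(x+h)^2-1-2j(h)$. This function is convex and nonnegative, and it vanishes at $0$. Write $h=ax+k$, where $a=j(h)$, and put $b=P(x+h)-1-a\ge0$.

Choose $\delta>0$ so that $\|h\|\le\delta$ implies $|a|\le1/2$, $\|k\|\le1/2$, and $b\le1$. For such $h$,

$$g(h)=(a+b)^2+2b,\qquad b=(1+a)\Bigl(P\Bigl(x+\frac{k}{1+a}\Bigr)-1\Bigr).$$

The first expression is comparable to $a^2+b$. So (27) gives constants $0<c_2\le1\le C_2$ with

$$c_2\bigl(a^2+D_F(x+k/2,x)\bigr)\le g(h)\le C_2\bigl(a^2+D_F(x+2k,x)\bigr).$$

Let $A=C_2/c_2$ and $4A\varepsilon\le1$. By convexity of $D_F(\cdot,x)$,

$$g(-\varepsilon h)\le C_2\varepsilon^2a^2+c_2D_F(x-2A\varepsilon k,x)\le g(h)+R_F(4A\varepsilon). \tag{28}$$

We now remove the restriction on $h$. There is $H\ge\delta$ such that, for $\|h\|\ge H$ and all sufficiently small $\varepsilon$,

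$$g(-\varepsilon h)\le C(1+\varepsilon\|h\|)^2\le\tfrac12\|h\|^2\le g(h).$$

For $\|h\|\le H$, apply (28) to $\delta h/H$ and $\varepsilon H/\delta$. With $C_1=4AH/\delta$, it follows that

$$g(-\varepsilon h)\le g(h)+R_F(C_1\varepsilon)\qquad(h\in X).$$

If $P(\bar x)=1$, take $x=\bar x$ and sum over $h=x_i-\bar x$. The terms containing $j$ cancel. Since the mean of the numbers $P(x_i)^2$ is at least one, we obtain (26). Homogeneity gives (26) whenever $\bar x\ne0$, and continuity covers $\bar x=0$. $\square$

**Theorem 12.** *Let $1<p<2<q<\infty$, and let $F$ be admissible on a ball $U$ in $X_{p,q}$. There is $c>0$ such that the following hold.*

(a) *$R_F(\varepsilon)\ge c\varepsilon^r$ for all sufficiently small $\varepsilon>0$.*

(b) *For arbitrarily small $s>0$, there are collinear points $x,y,z\in U$ with*

$$\max\{D_F(x,y),D_F(y,z),D_F(z,x)\}\le s,\qquad D_F(x,z)\ge cs^\alpha. \tag{29}$$

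*In particular, this applies to $D_\varphi$ for every equivalent smooth norm and every gauge, on every ball centered at $0$.*

*Proof.* We may assume that $F$ is normalized.

(a) Apply Lemma 11 to the values entering each vertex in (19), and sum over the vertices. After $N$ iterations, Proposition 9 gives

$$c\exp\bigl(\varepsilon N^{1/r}/4\bigr)\le\bigl(1+R_F(C_1\varepsilon)\bigr)^N,$$

with $c>0$ independent of $N$ and $\varepsilon$. Take $N=\lceil(A/\varepsilon)^r\rceil$, where the constant $A$ is so large that the left side is at least $\exp(1)$. Then $R_F(C_1\varepsilon)\ge1/N$, which proves (a).

(b) For small $\varepsilon\le1/2$, part (a) provides $v,h$ with $v\pm h\in U$ such that $g(t)=D_F(v+th,v)$ satisfies

$$S:=g(-\varepsilon)\ge g(1)+c\varepsilon^r,$$

after decreasing $c$. Put $x=v+h/2$ and $z=v-\varepsilon h$. Convexity gives $-g'(-\varepsilon)\ge S/\varepsilon$ and $0\le g'(1/2)\le2g(1)$. Therefore

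$$D_F(x,z)\ge\frac{S}{2\varepsilon},\qquad D_F(z,x)\le3S.$$

Let $S'=2\varepsilon D_F(x,z)$, so that $D_F(x,v)\le S\le S'\le D_F(x,z)$. The differentiable convex function $g$ has a continuous derivative. Hence some $y\in[z,v]$ satisfies $D_F(x,y)=S'$.

We have $y=z+t(x-z)$ with $0\le t\le2\varepsilon$, so convexity gives $D_F(y,z)\le S'$. Since $S'\ge c\varepsilon^r$,

$$D_F(x,z)=\frac{S'}{2\varepsilon}\ge c'(S')^{1-1/r}=c'(S')^\alpha.$$

Thus (29) holds with $s=3S'$. As $D_F$ is bounded on $U\times U$, we have $s\to0$ when $\varepsilon\to0$. $\square$

The two theorems match. For the original norm of $X_{p,q}$, Theorem 5 bounds $D(x,z)$ on the unit ball by $Cs^\alpha$ whenever $D(z,x)\le s$, or whenever $D(x,y),D(y,z)\le s\le1$. By (29), no admissible function achieves $o(s^\alpha)$, even under both assumptions together.

Also, $\alpha\to0$ as $p\to1$ and $q\to\infty$. So no positive symmetry exponent can be attained by renorming in all uniformly convex and uniformly smooth spaces.

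## 6. Convergence Theorems

As in [1, Definition 17], a mapping $T:X\to X$ is *$\varphi$-firmly nonexpansive* if

$$\langle Tx-Ty,J_\varphi Tx-J_\varphi Ty\rangle\le\langle Tx-Ty,J_\varphi x-J_\varphi y\rangle\qquad(x,y\in X).$$

Let $X$ be reflexive, smooth, and strictly convex. Examples are then the $\varphi$-resolvents of maximal monotone operators and the generalized projections $\Pi_V^\varphi x=\arg\min_{y\in V}D_\varphi(y,x)$ onto nonempty closed convex sets. Given such mappings $T_k$ and numbers $\varepsilon_k\in[0,1]$, consider the overrelaxed iteration

$$J_\varphi x_{k+1}=(1+\varepsilon_k)J_\varphi T_kx_k-\varepsilon_kJ_\varphi x_k. \tag{30}$$

**Theorem 13.** *Let $X$ carry a $(p,q)$-norm with $p<q$, and let $\varphi(t)=t$. Suppose that the $\varphi$-firmly nonexpansive mappings $T_k$ have a common fixed point $z$, and that $\sum\varepsilon_k^r<\infty$. Then every orbit of (30) is bounded, $D(z,x_k)$ converges, and $\|x_k-T_kx_k\|\to0$. If $T_k=T$ for all $k$, then every weak cluster point is fixed by $T$.*

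*Proof.* Put $y=T_kx_k$, $u=Jy$, and $h=Jx_k-Jy$. Firm nonexpansiveness gives $\langle y-z,h\rangle\ge0$. By (4), $D(z,y)\le D(z,x_k)$ and

$$D(z,x_{k+1})-D(z,x_k)\le D^*(u-\varepsilon_kh,u)-D^*(u+h,u).$$

Let $\rho=\|x_k\|+\|y\|$. Apply Proposition 1(iii) in $X^*$ after rescaling. Since $1/q'-1/p'=1/r$,

$$D^*(u-\varepsilon_kh,u)-\tfrac12D^*(u+h,u)\le\rho^2\sup_{t\ge0}\bigl(C(\varepsilon_kt)^{q'}-ct^{p'}\bigr)\le C\varepsilon_k^r\rho^2.$$

The inequality $2D(z,w)\ge(\|z\|-\|w\|)^2$ gives $\rho^2\le C(\|z\|^2+D(z,x_k))$. Hence

$$D(z,x_{k+1})+\tfrac12D(T_kx_k,x_k)\le(1+C\varepsilon_k^r)D(z,x_k)+C\varepsilon_k^r\|z\|^2.$$

It follows that $D(z,x_k)$ converges and that $\sum D(T_kx_k,x_k)<\infty$. In particular, $(x_k)$ and $(T_kx_k)$ are bounded, and Proposition 1(iii) gives $\|x_k-T_kx_k\|\to0$.

The last assertion follows from [1, Proposition 21]. That result states that, in a strictly convex space with a uniformly Gâteaux differentiable norm, weak limits of approximate fixed point sequences of such a mapping are fixed points. $\square$

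Now let $1<p<2<q<\infty$ and $W=(X_{q',p'})^*$. The norm of $W$ is a $(p,q)$-norm, and the pairs $(p,q)$ and $(q',p')$ have the same exponents $\alpha,r$. Let $I$ be the disjoint union of the edge sets used to construct $X_{q',p'}$.

**Theorem 14.** *There are closed subspaces $V_k$ of $\ell^2(I;W)$ with the following property. Give $W$ any equivalent smooth and strictly convex norm, give $\ell^2(I;W)$ the corresponding $\ell^2$-sum norm, and take any gauge $\varphi$. If $\varepsilon_k\in[0,1]$ and*

$$\sup_N\frac1{N^\alpha}\sum_{k=1}^N\varepsilon_k=\infty, \tag{31}$$

*then (30), with $T_k=\Pi^\varphi_{V_k}$, has an unbounded orbit.*

*Proof.* Let $Q_\varepsilon$ act on $\ell^2(I;W^*)$ by (19) on each edge set. Then

$$Q_\varepsilon=\Sigma\bigl((1+\varepsilon)\mathsf P-\varepsilon\,\mathrm{Id}\bigr),$$

where $\mathsf P$ averages over edges with a common terminal vertex and $\Sigma$ permutes the coordinates. The operator $\mathsf P_k=\Sigma^{1-k}\mathsf P\Sigma^{k-1}$ averages over the blocks of a partition of $I$ into finite sets. Let $V_k$ consist of the elements of $\ell^2(I;W)$ that are constant on these blocks.

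The mapping $J_\varphi$ is a bijection. It applies the duality mapping of $W$ in each coordinate and multiplies by a common scalar. So $x$ is constant on the blocks if and only if $J_\varphi x$ is.

Thus $y=J_\varphi^{-1}\mathsf P_kJ_\varphi x$ belongs to $V_k$, and $J_\varphi x-J_\varphi y$ annihilates $V_k$. These are the optimality conditions for $y=\Pi^\varphi_{V_k}x$. Therefore $u_k=J_\varphi x_k$ obeys the linear recursion

$$u_{k+1}=\bigl((1+\varepsilon_k)\mathsf P_k-\varepsilon_k\mathrm{Id}\bigr)u_k,$$

and

$$u_{N+1}=\Sigma^{-N}Q_{\varepsilon_N}\cdots Q_{\varepsilon_1}u_1.$$

By (20) and (31), these operators are not uniformly bounded. The uniform boundedness principle gives a starting vector for which $(u_k)$ is unbounded. Since $\|u_k\|_*=\varphi(\|x_k\|)$, the orbit $(x_k)$ is unbounded as well. $\square$

*Remark 15.* For $\varepsilon_k=k^{-\theta}$, Theorem 13 applies when $\theta>1/p-1/q$, and Theorem 14 applies when $0\le\theta<1/p-1/q$. We do not decide the case of equality. Theorem 5 includes $p=2$ and $q=2$, but the lower bounds are proved only for $p<2<q$.
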